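# Limits of Bilateral Boundary Control for a Cascaded Diffusion-ODE System When the Two Actuators Take Turns

Claude

*Autonomous unpublished manuscript*

**Abstract.** A heat equation on $(-1,1)$ with diffusivity $\varepsilon$ drives a controllable ODE from an interior point. Only one of its two Dirichlet actuators is available at any instant, and the handover times are not known in advance. Under a spectral assumption on the ODE, either actuator alone can assign any decay rate. We show that no causal controller can guarantee a rate above $\varepsilon\pi^2$ uniformly over all handover schedules. This bound is sharp for coupling points near the midpoint. For a scalar ODE, the best rate is found at every coupling point. The midpoint is the only location at which every admissible ODE remains stabilizable. For Poisson handovers of intensity $\nu$, the best mean-square rate is finite, and for midpoint coupling it is determined by the positivity of one explicit matrix. At every coupling point it grows like $\log^2(1/\nu)$ as $\nu\to0$ and like $\nu^{2/3}$ as $\nu\to\infty$. Both leading constants are identified. They are independent of the ODE and of its location.

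## 1 Preliminaries

### 1.1 Introduction

Diffusion often separates an actuator from the process that it must regulate. Thermal and chemical plants are typical examples, and lead to cascades in which a parabolic PDE feeds an ODE. Krstic (2009) stabilized such a cascade by backstepping. Zhou et al. (2017) treated an ODE attached at an intermediate point, and Natarajan (2021) gave a general design based on a Sylvester equation.

With an actuator at each end of the domain, the design is called *bilateral* (Vazquez and Krstic, 2016). Chen et al. (2019a) proposed a bilateral controller for an ODE coupled at an arbitrary interior point, using the folding technique of Chen et al. (2019b). They close by suggesting implementations that survive the failure of one controller. Kerschbaum and Deutscher (2021) observe that a permanent failure can be met by switching to a unilateral design.

This paper asks what happens when the actuators *take turns*, as they do under intermittent faults or when they share a power or communication line. One actuator is always working, and each would suffice on its own. It is therefore tempting to expect that nothing is lost.

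The closest results for the heat equation support this expectation. Zuazua (2011) constructed switching controls when the designer chooses the switching times. Lü and Zuazua (2014) proved null controllability under an *unknown* switching pattern for actuators distributed over two open sets, and characterized the finite-dimensional systems with this property. Randomly switching boundary conditions, without control design, were studied by Lawley et al. (2015).

In finite dimensions, stabilizability under arbitrary switching is studied through common Lyapunov functions (Blanchini et al., 2007), and intermittent actuation is known to limit the achievable rate (Chitour and Sigalotti, 2010). For Markov switching, the general tests are coupled Riccati equations or matrix inequalities (Ji and Chizeck, 1990; Costa et al., 2013). Explicit thresholds are available for some other models of unreliable actuation (Elia, 2005; Arya et al., 2021). The general tests do not by themselves give the best rate of a PDE, since the number of relevant modes grows with the rate.

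For boundary actuation the expectation turns out to be false, and we quantify the loss under Assumption 1 below.

- Under arbitrary handover, the decay rate cannot exceed the second Dirichlet eigenvalue. In particular, no causal null control keeps the state bounded uniformly over all schedules.
- The location of the ODE matters. Every admissible ODE can be stabilized at the midpoint, while at any other point some second-order ODE cannot.
- Under Poisson handover with midpoint coupling, the reflection that folds the interval reduces the problem to a *linear* matrix equation. Positivity of its solution gives the exact best rate.
- For every coupling point, we obtain the leading asymptotics of the best rate for slow and for fast handover.

The upper bounds hold for all causal controllers, including nonlinear ones with unlimited gain. The lower bounds use static linear feedback that does not need to know which actuator is active.

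Section 2 introduces the model. Section 3 constructs the controllers and the obstructions, and states the main results. Section 4 supplies the estimates on the Gramians used in Section 3, and Section 5 concludes.

### 1.2 Notation

The Euclidean norm is $|\cdot|$, and the state space $L^2(-1,1)\times\mathbb R^n$ has the norm $\|(u,Z)\|=(\|u\|_{L^2}^2+|Z|^2)^{1/2}$. For a scalar function of time, $\|f\|$ is its $L^2(0,\infty)$ norm. The entries of a matrix $M$ are $m_{ij}$. The symbols $\succ0$ and $\succeq0$ denote positive definiteness and semidefiniteness. We write $f\sim g$ when $f/g\to1$, and $C,c$ denote positive constants. The modified Bessel function $I_0$ is given by $I_0(2\sqrt r)=\sum_{k\ge0}r^k/k!^2$.

## 2 Model and problem formulation

Consider the cascade of Chen et al. (2019a), with the unavailable boundary held at zero:

$$\partial_tu(y,t)=\varepsilon\,\partial_y^2u(y,t),\qquad \dot Z(t)=AZ(t)+Bu(y_0,t),\tag{1}$$

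$$u(-1,t)=\mathbf 1_{\{\sigma(t)=1\}}\,\mathcal U_1(t),\qquad u(1,t)=\mathbf 1_{\{\sigma(t)=2\}}\,\mathcal U_2(t).\tag{2}$$

Here $\varepsilon>0$, $y_0\in(-1,1)$ and $Z(t)\in\mathbb R^n$. The case $n=0$ is the heat equation alone. The *schedule* $\sigma:[0,\infty)\to\{1,2\}$ is right-continuous, with finitely many jumps on bounded intervals. The applied input is $U=\mathcal U_\sigma$. We set

$$\kappa:=\varepsilon\pi^2/4,$$

so that the open-loop heat eigenvalues are $-\kappa j^2$, $j\ge1$.

**Assumption 1.** The pair $(A,B)$ is controllable, and $A$ has no eigenvalue on the ray $(-\infty,-\kappa]$.

This assumption is in force throughout. It places no restriction on the unstable eigenvalues.

A *controller* assigns to each initial state an input $U(t,\sigma)$ that is locally bounded in $t$ and progressively measurable with respect to the filtration generated by $\sigma$. It may thus use the full state and the schedule up to and including time $t$. Such inputs give solutions that are continuous in $L^2\times\mathbb R^n$.

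The *best worst-case rate* $\mu_{\rm wc}$ is the supremum of those $\mu\in\mathbb R$ for which some controller and some constant $C$ give

$$\|(u(\cdot,t),Z(t))\|\le Ce^{-\mu t}\|(u(\cdot,0),Z(0))\|\tag{3}$$

for all $t\ge0$, all initial states and all schedules.

For *Poisson handover*, $\sigma(0)$ is uniform on $\{1,2\}$, and $\sigma$ flips at the points of an independent Poisson process of intensity $\nu>0$. The *best mean-square rate* $\mu_{\rm ms}(\nu)$ is defined in the same way, with the left side of (3) replaced by its root mean square. Clearly $\mu_{\rm wc}\le\mu_{\rm ms}(\nu)$. In either setting, the plant is *stabilizable* when its best rate is positive.

## 3 State-feedback design

### 3.1 Modal transformation

Let $u_j=\int_{-1}^1u\,\sin(j\pi(y+1)/2)\,dy$ and $\beta_j=\varepsilon j\pi/2$. Then

$$\dot u_j=-\kappa j^2u_j+\beta_j\big(u(-1,t)+(-1)^{j+1}u(1,t)\big).\tag{4}$$

We separate the ODE from the PDE by a Sylvester transformation, as in Natarajan (2021). With $z=\sqrt{s/\varepsilon}$, define

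$$\mathcal G(s,y)=\frac{\sinh\big(z(1+\min\{y,y_0\})\big)\sinh\big(z(1-\max\{y,y_0\})\big)}{\varepsilon z\sinh2z},$$

$$G_1(s)=\frac{\sinh(z(1-y_0))}{\sinh2z},\qquad G_2(s)=\frac{\sinh(z(1+y_0))}{\sinh2z}.$$

These functions are meromorphic in $s$. Their poles, and the zeros of $G_1,G_2$, lie in $(-\infty,-\kappa]$. Hence the matrices $G_i(A)$ are defined and invertible.

The kernel $\Gamma(y)=\mathcal G(A,y)B$ satisfies $\varepsilon\Gamma''=A\Gamma-B\delta_{y_0}$ and $\Gamma(\pm1)=0$. Integration by parts shows that $X=Z+\int_{-1}^1\Gamma u\,dy$ obeys

$$\dot X=AX+G_1(A)B\,u(-1,t)+G_2(A)B\,u(1,t).\tag{5}$$

The map $(u,Z)\mapsto(u,X)$ is boundedly invertible.

Let $\Sigma$ consist of the eigenvalues of $A$ and the numbers $-\kappa j^2$. The effect of the right actuator on a mode, relative to that of the left one, is

$$\rho(s)=\frac{\sinh(z(1+y_0))}{\sinh(z(1-y_0))}\quad(s\in\operatorname{spec}A),\qquad\rho(-\kappa j^2)=(-1)^{j+1}.\tag{6}$$

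A *factor* of the plant is a system

$$\dot x=Mx+b_{\sigma(t)}U\tag{7}$$

whose state is the image of $(u,Z)$ under a bounded linear map onto a finite-dimensional space. Retaining the spectral components of (4)–(5) that belong to a finite, conjugation-invariant subset of $\Sigma$ gives a factor called a *truncation*. For any truncation, both pairs $(M,b_i)$ are controllable by Assumption 1 and the Hautus test. The *$\mu$-truncation* retains exactly those $s$ with $\operatorname{Re}s>-\mu$. Throughout, we write

$$F:=M+\mu I.$$

The first lemma is the usual modal reduction (Triggiani, 1975).

**Lemma 1.** *Let a truncation contain every $s\in\Sigma$ with $\operatorname{Re}s>-\mu$. If the feedback $\mathcal U_i=K_ix$ gives it the rate $\mu$, in the worst case or in mean square, then this feedback gives the plant every rate $\mu'<\mu$ in the same sense.*

**Proof.** Fix $\mu''\in(\mu',\mu)$. The discarded components satisfy

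$$\|x^\perp(t)\|\le Ce^{-\mu''t}\|x^\perp(0)\|+C\int_0^t\big(1+(t-\tau)^{-3/4}\big)e^{-\mu''(t-\tau)}|U(\tau)|\,d\tau,$$

by variation of constants and the bound $\sum_jj^2e^{-2\kappa j^2t}\le Ct^{-3/2}$. Insert $|U|\le C|x|$, and use Minkowski's inequality in the mean-square case. ∎

For a constant schedule, pole placement and the same estimate show that either actuator alone achieves every rate.

### 3.2 An obstruction for all controllers

**Lemma 2.** *Consider a factor (7) and numbers $\nu_1,\nu_2>0$. Suppose that $P_1,P_2\succeq0$ are not both zero and satisfy*

$$P_ib_i=0,\qquad L_i:=F^TP_i+P_iF+\nu_i(P_{3-i}-P_i)\succeq0,\qquad i=1,2.\tag{8}$$

*Then $\mu_{\rm wc}\le\mu$. If $\nu_1=\nu_2=\nu$, then also $\mu_{\rm ms}(\nu)\le\mu$.*

**Proof.** Let $\sigma$ be the Markov chain that starts uniformly and leaves state $i$ with intensity $\nu_i$. Its paths are almost surely schedules. It therefore suffices to exclude a controller with mean-square rate greater than $\mu$ for this chain.

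Suppose one exists. Put $\tilde x=e^{\mu t}x$ and $V=\tilde x^TP_\sigma\tilde x$. Since $P_ib_i=0$, the input does not appear in $\dot V$ between jumps. Consequently

$$V(t)-V(0)-\int_0^t\tilde x^TL_\sigma\tilde x\,d\tau$$

is the compensated sum of the jumps of $V$. The jump sizes are at most $C|\tilde x|^2$, and $\mathbb E|\tilde x|^2$ is bounded, so this sum has mean zero. Thus

$$\mathbb EV(t)\ge\tfrac12x(0)^T(P_1+P_2)x(0).$$

The right side is positive for a suitable initial state, whereas $\mathbb EV(t)\to0$. This is a contradiction. ∎

### 3.3 Two-mode factors

Let $s_1\ne s_2$ in $\Sigma$ be both real or complex conjugate, and write $\rho_k=\rho(s_k)$. Normalized left eigenvectors give the factor

$$\dot x_k=s_kx_k+\big(\mathbf 1_{\{\sigma=1\}}+\rho_k\mathbf 1_{\{\sigma=2\}}\big)U,\qquad k=1,2,$$

with $x_2=\bar x_1$ in the complex case.

If $\rho_1\ne\rho_2$, introduce real coordinates $\xi$ by $x_k=\xi_1+\rho_k\xi_2$. Then $b_1,b_2$ become the coordinate vectors. With

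$$s_0=\frac{s_1+s_2}2,\qquad d=\frac{s_1-s_2}2,\qquad q=\frac{\rho_2+\rho_1}{\rho_2-\rho_1},$$

a direct calculation gives

$$m_{11}=s_0+dq,\qquad m_{22}=s_0-dq,\qquad m_{12}m_{21}=d^2(1-q^2)\ne0.\tag{9}$$

Define

$$R(s_1,s_2):=-s_0+|d|\sqrt{|q|^2+|1-q^2|}.\tag{10}$$

If $\rho_1=\rho_2$, set $R=+\infty$.

**Lemma 3.** *The following hold.*

*(a) Let $\rho_1\ne\rho_2$ and $\gamma_i=m_{ii}+\mu$. If $2\gamma_1,2\gamma_2>\nu$ and $\nu^2(2\gamma_1-\nu)(2\gamma_2-\nu)\ge(m_{12}m_{21})^2$, then $\mu_{\rm ms}(\nu)\le\mu$.*

*(b) $\mu_{\rm wc}\le R(s_1,s_2)$.*

*(c) Static linear feedback gives the two-mode factor any worst-case rate $\mu<R(s_1,s_2)$.*

**Proof.** If $\rho_1=\rho_2$, then $b_2$ is a nonzero multiple of $b_1$. Part (b) is vacuous, and (c) follows by pole placement. Assume now that $\rho_1\ne\rho_2$.

Put $\tau_1=\nu_1(2\gamma_2-\nu_1)$ and $\tau_2=\nu_2(2\gamma_1-\nu_2)$. Suppose that both are positive and that $\tau_1\tau_2\ge(m_{12}m_{21})^2$. Take $P_1=\operatorname{diag}(0,p_1)$ and $P_2=\operatorname{diag}(p_2,0)$, with $p_1=\tau_1$ and $p_2=m_{21}^2$. Then

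$$L_1=\begin{pmatrix}\nu_1p_2&p_1m_{21}\\p_1m_{21}&p_1(2\gamma_2-\nu_1)\end{pmatrix},\qquad L_2=\begin{pmatrix}p_2(2\gamma_1-\nu_2)&p_2m_{12}\\p_2m_{12}&\nu_2p_1\end{pmatrix}$$

have positive diagonals and nonnegative determinants, so Lemma 2 applies. The choice $\nu_1=\nu_2=\nu$ proves (a). At $\mu=R$ we have $\gamma_i>0$ and $\gamma_1\gamma_2=|m_{12}m_{21}|$. The choice $\nu_1=\gamma_2$, $\nu_2=\gamma_1$ then proves (b).

For (c), rescale $\xi_1$ and $\mathcal U_1$ so that $|m_{12}|=m_{11}+R$ and $|m_{21}|=m_{22}+R$. Since $\mu<R$, there is $w\in(0,1)$ with $\gamma_1<w|m_{12}|$ and $\gamma_2<w|m_{21}|$. Let $w_1=w\operatorname{sgn}m_{12}$ and $w_2=w\operatorname{sgn}m_{21}$. For an even integer $p$, define

$$\zeta_1=\xi_1+w_1^{p-1}\xi_2,\qquad\zeta_2=\xi_2+w_2^{p-1}\xi_1,\qquad V(\xi)=\zeta_1^p+\zeta_2^p.$$

This function is positive definite. Its derivative $\partial_{\xi_1}V=p(\zeta_1^{p-1}+(w_2\zeta_2)^{p-1})$ has the sign of $\ell_1=\zeta_1+w_2\zeta_2$. Likewise, $\partial_{\xi_2}V$ has the sign of $\ell_2=\zeta_2+w_1\zeta_1$.

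At $\zeta=(-w_2,1)$ we have $\ell_1=0$ and $\ell_2>0$, while

$$(F\xi)_2\to\gamma_2-w|m_{21}|<0\qquad(p\to\infty).$$

For large $p$, homogeneity therefore gives $\nabla V\cdot F\xi<0$ at all nonzero points of the line $\ell_1=0$. The same argument applies to $\ell_2=0$.

Off the line $\ell_i=0$, the product $\ell_i\,\partial_{\xi_i}V$ is positive. Compactness of the unit circle then provides $k>0$ such that

$$\nabla V\cdot F\xi-k\ell_i\,\partial_{\xi_i}V\le0\qquad(\xi\in\mathbb R^2,\ i=1,2).$$

Under $\mathcal U_i=-k\ell_i$, the function $V(e^{\mu t}\xi(t))$ is nonincreasing for every schedule. ∎

### 3.4 Gramian feedback

Consider the $\mu$-truncation, or its *heat part*, which consists of the $u_j$ with $\kappa j^2<\mu$. The spectrum of $F$ then lies in the open right half-plane. We introduce the linear equations

$$FY_i+Y_iF^T+\nu(Y_{3-i}-Y_i)=b_ib_i^T,\qquad i=1,2.\tag{11}$$

The matrices $S=(Y_1+Y_2)/2$ and $D=(Y_1-Y_2)/2$ satisfy

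$$FS+SF^T=\tfrac12(b_1b_1^T+b_2b_2^T),\qquad FD+DF^T-2\nu D=\tfrac12(b_1b_1^T-b_2b_2^T).\tag{12}$$

Call $\mu$ *regular* if no two eigenvalues of $F$, equal or not, add up to $2\nu$. For fixed $\nu$, all but countably many $\mu$ are regular. For regular $\mu$, (11) has a unique solution, and it is symmetric. Empty matrices are regarded as positive definite.

**Lemma 4.** *If the $\mu$-truncation admits a solution $Y_1,Y_2\succ0$ of (11), then the feedback*

$$\mathcal U_i=-b_i^TY_i^{-1}x\tag{13}$$

*gives the plant every mean-square rate below $\mu$.*

**Proof.** Let $F_i=F-b_ib_i^TY_i^{-1}$ and $Q_i(t)=e^{2\mu t}\,\mathbb E[xx^T\mathbf 1_{\{\sigma(t)=i\}}]$. These second moments obey $\dot Q=\mathcal AQ$, where

$$(\mathcal AQ)_i=F_iQ_i+Q_iF_i^T+\nu(Q_{3-i}-Q_i),$$

and the flow of $\mathcal A$ preserves pairs of positive semidefinite matrices (Costa et al., 2013).

By (11), $(\mathcal AY)_i=-b_ib_i^T\preceq0$. Variation of constants shows that the inequalities $Q_i\preceq C|x(0)|^2Y_i$, valid at $t=0$, persist for all $t$. Lemma 1 completes the proof. ∎

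There is a converse when the reflection $y\mapsto-y$ is a symmetry. Let $J$ be the diagonal matrix that reverses the sign of $u_j$ for even $j$ and fixes all other coordinates. We call the heat part *symmetric* for every $y_0$, and the whole $\mu$-truncation symmetric when $y_0=0$.

In both cases $b_2=Jb_1$. Moreover, $J$ is a real polynomial in $F$, because the eigenvalues belonging to even $j$ differ from all the others. For regular $\mu$, uniqueness in (11) gives $Y_2=JY_1J$, so that

$$FY_1+Y_1F^T+\nu(JY_1J-Y_1)=b_1b_1^T.\tag{14}$$

**Lemma 5.** *For a symmetric factor and regular $\mu$, if $Y_1$ is not positive definite, then $\mu_{\rm ms}(\nu)\le\mu$.*

**Proof.** Let $W\succ0$ solve $FW+WF^T=I$. Then $JWJ=W$. Choose $\tau\ge0$ so that $\tilde Y=Y_1+\tau W$ is positive semidefinite and singular, and choose $v\ne0$ in its kernel. The matrix $\tilde Y$ solves (14) with right side $b_1b_1^T+\tau I$.

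Define a matrix $H$ by

$$H\,p(F)b_1=p(F^T)v\qquad\text{for every real polynomial }p.$$

This is well defined: by controllability, the vectors $p(F)b_1$ fill the space, and $p(F)b_1=0$ implies $p(F)=0$. We have $Hb_1=v$ and $HF=F^TH$. Since $J$ is a symmetric matrix and a polynomial in $F$, also $HJ=JH$.

Set $P_1=H^T\tilde YH$ and $P_2=JP_1J$. These matrices are positive semidefinite and satisfy $P_ib_i=0$. With $\nu_1=\nu_2=\nu$, the matrices in (8) are

$$L_1=H^T(b_1b_1^T+\tau I)H\succeq0,\qquad L_2=JL_1J\succeq0.$$

If $P_1$ vanished, then $L_1=0$ and hence $b_1^TH=0$. This would give $v^Tp(F)b_1=0$ for all $p$, contrary to controllability. Lemma 2 now applies. ∎

### 3.5 Main results: the best decay rates

Every feedback used below has the static form $\mathcal U_i=\int_{-1}^1k_i(y)u(y,t)\,dy+l_iZ(t)$. Both commands can be issued at all times, without detecting the schedule.

**Theorem 6 (arbitrary handover).** *Under Assumption 1, the following hold.*

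*(a) For every $y_0$, $\mu_{\rm wc}\le4\kappa=\varepsilon\pi^2$. There is $\delta=\delta(A,B,\varepsilon)>0$ such that equality holds for $|y_0|<\delta$.*

*(b) If $n=1$, $A=a$ and $y_0\ne0$, then*

$$\mu_{\rm wc}=\min\Big\{4\kappa,\ \frac{\kappa-a}2+\frac{\kappa+a}2\sqrt{2q^2-1}\Big\},\qquad q=\frac{\tanh\sqrt{a/\varepsilon}}{\tanh(y_0\sqrt{a/\varepsilon})},$$

*where $q=1/y_0$ when $a=0$.*

*(c) If $n=2$ and $A$ has distinct eigenvalues $s_1,s_2$, then the plant is stabilizable under arbitrary handover if and only if $R(s_1,s_2)>0$.*

**Proof.** (a) The pair $(-\kappa,-4\kappa)$ has $q=0$ and $R=4\kappa$. Lemma 3(b) gives the upper bound.

For the lower bound, retain $X$ and $u_1$, so that $M=\operatorname{diag}(A,-\kappa)$. The vectors $b_i$ depend continuously on $y_0$ and coincide at $y_0=0$. At that point, choose $K$ such that $M+4\kappa I+b_1K$ is Hurwitz. A strict quadratic Lyapunov inequality for this matrix remains valid for both matrices $M+4\kappa I+b_iK$ when $|y_0|$ is small. Apply Lemma 1.

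(b) For the pair $(a,-\kappa)$, (6) gives the stated $q$ up to sign. Since $\rho(a)>0$, we have $|q|>1$. The second entry of the minimum is therefore $R(a,-\kappa)$. Part (a) and Lemma 3(b) give the upper bound. For $\mu<4\kappa$, this pair contains every $s\in\Sigma$ with $\operatorname{Re}s>-\mu$, so Lemmas 3(c) and 1 give the lower bound.

(c) Necessity is Lemma 3(b). For sufficiency, apply Lemmas 3(c) and 1 with $0<\mu<\min\{\kappa,R\}$. ∎

For example, an integrator has $\mu_{\rm wc}=\varepsilon\pi^2$ exactly when $|y_0|\le1/5$. As a second example, take

$$A=\operatorname{diag}(a,4a),\qquad B=(1,1)^T,\qquad a>0.\tag{15}$$

With $z=\sqrt{a/\varepsilon}$, (6) gives $|q|=\coth z\,\coth(z|y_0|)$. This plant is stabilizable under arbitrary handover if and only if

$$\tanh z\,\tanh(z|y_0|)<3/\sqrt{17}.$$

**Theorem 7 (Poisson handover).** *Under Assumption 1, the following hold for every $\nu>0$.*

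*(a) For every $y_0$,*

$$\mu_{\rm ms}(\nu)\le4\kappa+\frac{(2\nu-3\kappa)^2}{8\nu}.$$

*The plant is mean-square stabilizable if $\nu>2\sum\max\{\operatorname{Re}s,0\}$, the sum being over the eigenvalues of $A$ with multiplicity.*

*(b) If $y_0=0$, then*

$$\mu_{\rm ms}(\nu)=\sup\{\mu\text{ regular}:\ Y_1\succ0\},\tag{16}$$

*where $Y_1$ solves (14) for the $\mu$-truncation. If the retained eigenvalues $s_j$ are simple, the condition $Y_1\succ0$ is equivalent to*

$$\left[\frac1{s_j+\bar s_k+2\mu-\nu\big(1-\rho(s_j)\rho(s_k)\big)}\right]_{j,k}\succ0.\tag{17}$$

*Moreover, $\mu_{\rm ms}(\nu)\ge4\kappa$, with equality if and only if $2\nu-4\kappa\in\operatorname{spec}A\cup\{-\kappa\}$.*

*(c) If $y_0\ne0$, the plant (15) is not mean-square stabilizable for any sufficiently large $a$.*

**Proof.** (a) For the pair $(-\kappa,-4\kappa)$ we have $\gamma_i=\mu-5\kappa/2$ and $m_{12}m_{21}=9\kappa^2/4$. Lemma 3(a) gives the bound. Under the stated condition on $\nu$, the $\mu$-truncation satisfies $\nu>2\operatorname{tr}F$ for small $\mu>0$. Lemma 10 below and Lemma 4 give stabilizability.

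(b) Formula (16) follows from Lemmas 4 and 5, since regular values are dense. Solving (14) entrywise, in eigencoordinates with $b_1=(1,\dots,1)^T$, gives (17). Theorem 6(a) gives $\mu_{\rm ms}\ge4\kappa$.

Suppose that $s=2\nu-4\kappa$ lies in $\operatorname{spec}A\cup\{-\kappa\}$. At $\mu=4\kappa$, the pair $(s,-4\kappa)$ has $q=0$ and $d=\gamma_1=\gamma_2=\nu$. Lemma 3(a) gives $\mu_{\rm ms}\le4\kappa$.

Otherwise let $\mu=4\kappa+\delta$ with $\delta>0$ small. Placing $u_2$ last, write $F=\operatorname{diag}(F_e,\delta)$ and $b_1=(b_e^T,\beta_2)^T$. Then

$$Y_1=\begin{pmatrix}W_e&w\\w^T&\beta_2^2/(2\delta)\end{pmatrix},\qquad W_e=\int_0^\infty e^{-F_et}b_eb_e^Te^{-F_e^Tt}\,dt,$$

where $w=\beta_2(F_e+(\delta-2\nu)I)^{-1}b_e$. As $\delta\downarrow0$, the matrix $W_e\succ0$ increases and $w$ stays bounded. The Schur complement is therefore positive for small regular $\delta$, and $\mu_{\rm ms}>4\kappa$.

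(c) As $a\to\infty$, $|q|\to1$ exponentially fast in $\sqrt a$. By (9), $m_{12}m_{21}\to0$ and $m_{11},m_{22}\to+\infty$. Apply Lemma 3(a) with $\mu=0$. ∎

Thus the midpoint is the only coupling point at which every ODE satisfying Assumption 1 is stabilizable. This holds under arbitrary handover, and in mean square for each fixed $\nu$.

To state the asymptotics, let $\mathcal K_\theta$ be the integral operator on $L^2(0,\theta)$ with kernel

$$e^{r+r'}I_0(2\sqrt{rr'}).$$

Its norm depends continuously on $\theta$, tends to zero with $\theta$, and is at least $\theta$. The norm is strictly increasing because the kernel is strictly positive. Let $\theta_*$ be the unique solution of $\|\mathcal K_\theta\|=1$. Numerically $\theta_*\approx0.52$, a value that is not used in the proofs.

**Theorem 8 (slow and fast handover).** *For every $y_0\in(-1,1)$ and every $(A,B)$ satisfying Assumption 1,*

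$$\mu_{\rm ms}(\nu)\sim\frac{\kappa\log^2(\kappa/\nu)}{32\log^2(1+\sqrt2)}\qquad(\nu\to0),\tag{18}$$

$$\mu_{\rm ms}(\nu)\sim\kappa^{1/3}(3\theta_*\nu)^{2/3}\qquad(\nu\to\infty).\tag{19}$$

The proof is given in Section 4. For unstable reaction-diffusion plants, the theorem identifies a band of handover intensities at which stabilization is impossible.

**Corollary 9.** *Consider $\partial_tu=\varepsilon\partial_y^2u+\lambda u$ with constant $\lambda$, boundary conditions (2), and no ODE. It is stabilizable under arbitrary handover if and only if $\lambda<\varepsilon\pi^2$.*

*Fix $\eta\in(0,1)$. For all sufficiently large $\lambda$, it is not mean-square stabilizable when*

$$\exp\Big(-(1-\eta)\,4\sqrt2\log(1+\sqrt2)\sqrt{\lambda/\kappa}\Big)\le\frac\nu\kappa\le(1-\eta)\frac{(\lambda/\kappa)^{3/2}}{3\theta_*}.$$

*It is mean-square stabilizable when $\nu/\kappa$ lies outside the interval obtained by replacing $1-\eta$ with $1+\eta$.*

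**Proof.** The substitution $u\mapsto e^{-\lambda t}u$ shows that the best rates are those for $n=0$, minus $\lambda$. The first claim is Theorem 6(a). For the second, use Theorem 8 for $\nu$ outside a fixed compact subinterval of $(0,\infty)$, and the bound in Theorem 7(a) inside it. ∎

## 4 Positivity of the $(Y_1,Y_2)$ Gramian system

We rescale time so that $\kappa=1$. Constants may depend on $A$, $B$ and $y_0$, but not on $\mu$ or $\nu$.

### 4.1 Integral representation

For a real vector $\phi$, define

$$f_i(t)=\phi^Te^{-Ft}b_i,\qquad t\in\mathbb R.$$

By controllability, neither function vanishes identically when $\phi\ne0$.

If all eigenvalues of $F$ have real part greater than $\nu$, then $\mu$ is regular, and solving (12) gives

$$\phi^TY_1\phi=\frac12\int_0^\infty(e^{2\nu t}+1)f_1^2\,dt-\frac12\int_0^\infty(e^{2\nu t}-1)f_2^2\,dt.\tag{20}$$

If all have real part less than $\nu$, then $\mu$ is again regular, and

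$$\phi^TY_1\phi=\frac12\big(\|f_1\|^2+\|f_2\|^2\big)-\frac12\int_{-\infty}^0e^{2\nu t}(f_1^2-f_2^2)\,dt.\tag{21}$$

The formulas for $Y_2$ follow by exchanging the indices.

**Lemma 10.** *If $\nu>2\operatorname{tr}F$, then $Y_1,Y_2\succ0$.*

**Proof.** Put $h=\operatorname{tr}F$, and choose coordinates in which $\int_0^\infty e^{-Ft}b_1b_1^Te^{-F^Tt}dt=I$. Then $F+F^T=b_1b_1^T$. Hence $|b_1|^2=2h$, $\|e^{Ft}\|\le e^{ht}$ for $t\ge0$, and $\|f_1\|=|\phi|$. For $\phi\ne0$,

$$\int_{-\infty}^0e^{2\nu t}f_1^2\,dt\le\frac h{\nu-h}\|f_1\|^2<\|f_1\|^2.$$

By (21), $Y_1\succ0$. The proof for $Y_2$ is the same. ∎

Let $\Lambda=(a_1,\dots,a_m)$ be a list of points in the open right half-plane. Denote by $\mathcal E(\Lambda)\subset L^2(0,\infty)$ the span of the functions $t^le^{-at}$, where $a\in\Lambda$ and $l$ is less than the multiplicity of $a$. The classical Takenaka–Malmquist system (Takenaka, 1925) is an orthonormal basis $\varphi_1,\dots,\varphi_m$ of this space, with Laplace transforms

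$$\hat\varphi_k(s)=\frac{\sqrt{2\operatorname{Re}a_k}}{s+a_k}\prod_{j<k}\frac{s-\bar a_j}{s+a_j}.\tag{22}$$

If a simple point $a$ is listed last, only the last basis function contains $e^{-at}$. The coefficient $c$ of $e^{-at}$ in any $f\in\mathcal E(\Lambda)$ therefore satisfies

$$|c|\le\sqrt{2\operatorname{Re}a}\ \|f\|\prod_{a'\in\Lambda\setminus\{a\}}\left|\frac{a+\bar a'}{a-a'}\right|.\tag{23}$$

Such products are familiar from the moment method of Fattorini and Russell (1971).

### 4.2 Slow handover

Define

$$c_0:=\int_0^1\log\frac{2-t^2}{t^2}\,dt=2\sqrt2\log(1+\sqrt2).$$

For integers $1\le j\le N$ and real $m\in[N^2+1,N^2+2]$, let

$$\Pi_j(m)=\prod_{k\le N,\ k\ne j}\frac{2m-j^2-k^2}{|j^2-k^2|}.$$

**Lemma 11.** *As $N\to\infty$, both $\Pi_1(m)$ and $\max_j\Pi_j(m)$ equal $e^{(c_0+o(1))N}$, uniformly in $m$.*

**Proof.** Let $\bar\Pi=\prod_{k=1}^N(2N^2-k^2)/k^2$. Then $N^{-1}\log\bar\Pi$ is a Riemann sum of a monotone integrable function, and it tends to $c_0$. Also,

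$$\prod_{k\ne j}|j^2-k^2|=\frac{(N-j)!\,(N+j)!}{2j^2}\ge\frac{N!^2}{2N^2}.$$

Since $2m-j^2-k^2\le(2N^2-k^2)(1+4/N^2)$, it follows that $\Pi_j\le2e^4N^2\bar\Pi$. A factor-by-factor comparison gives $\Pi_1\ge\bar\Pi/(2N^2)$. ∎

**Proof of (18).** Take $\nu\le1/2$ and $\mu=N^2+2$, with $N$ so large that $N^2\ge\|A\|$. The eigenvalues of $F$ are $a_j=\mu-j^2$ for $j\le N$, and $\mu+s$ for $s\in\operatorname{spec}A$. All have real part at least $2$, so (20) applies.

*Lower bound.* Write

$$f_1=g_1+\sum_{j=1}^Nc_je^{-a_jt},\qquad f_2=g_2+\sum_{j=1}^N(-1)^{j+1}c_je^{-a_jt},$$

where $g_i(t)=e^{-\mu t}\psi^Te^{-At}G_i(A)B$ and $\psi$ is the ODE component of $\phi$.

By Assumption 1, $|j^2+s|$ is bounded away from zero. Each of the $n$ ODE eigenvalues thus contributes a factor of at most $C\mu$ to (23). Lemma 11 gives

$$\sum_{j=1}^N|c_j|\le e^{(c_0+o(1))N}\|f_1\|.$$

The same bound holds for $\|g_1\|$, by the triangle inequality.

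We next recover $\psi$ from $g_1$. By controllability, the vector of the first $n$ Taylor coefficients of $\psi^Te^{-At}G_1(A)B$ has norm at least $c|\psi|$. On $(0,1/\mu)$, the Taylor polynomial therefore has $L^2$ norm at least $c\mu^{1/2-n}|\psi|$. The remainder has norm $O(\mu^{-1/2-n})|\psi|$. Hence $|\psi|\le C\mu^{n-1/2}\|g_1\|$ for large $N$.

Together these estimates give $|f_2(t)|\le e^{(c_0+o(1))N}e^{-2t}\|f_1\|$ for $t\ge0$. Since $(e^{2\nu t}-1)/2\le\nu te^t$, (20) yields

$$\phi^TY_1\phi\ge\big(1-\nu e^{(2c_0+o(1))N}\big)\|f_1\|^2.$$

The same argument applies to $Y_2$. Fix $\eta\in(0,1)$ and take $N=\lfloor(1-\eta)\log(1/\nu)/(2c_0)\rfloor$. For small $\nu$, both Gramians are positive definite, and Lemma 4 gives $\mu_{\rm ms}\ge N^2+2$.

*Upper bound.* Use the heat part, and put $\alpha_j=a_j-\nu$. Let $g=\sum_{j=1}^Nc_je^{-\alpha_jt}$ have Laplace transform

$$\hat g(s)=\frac1{s+\alpha_1}\prod_{k=2}^N\frac{s-\alpha_k}{s+\alpha_k}.$$

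Then $\|g\|^2=1/(2\alpha_1)\le1$. The residues are

$$c_j=\frac{\prod_{k=2}^N(-\alpha_j-\alpha_k)}{\prod_{k\ne j}(\alpha_k-\alpha_j)}.$$

Since the $\alpha_k$ decrease, $c_j$ has sign $(-1)^{j+1}$. Also $c_1=\Pi_1(\mu-\nu)$.

Choose $\phi$ so that $f_1=e^{-\nu t}g$. The reflection then makes every coefficient of $f_2$ positive:

$$f_2(t)=\sum_{j=1}^N|c_j|e^{-a_jt}\ge\Pi_1(\mu-\nu)\,e^{-\mu t}\qquad(t\ge0).$$

Using $(e^{2\nu t}-1)/2\ge\nu t$ in (20), we obtain

$$\phi^TY_1\phi\le1-\frac{\nu\,\Pi_1(\mu-\nu)^2}{4\mu^2}=1-\nu e^{(2c_0+o(1))N}.$$

For $N=\lceil(1+\eta)\log(1/\nu)/(2c_0)\rceil$ and small $\nu$, this is negative. Lemma 5 gives $\mu_{\rm ms}\le N^2+2$.

Letting $\eta\downarrow0$ proves (18), because $4c_0^2=32\log^2(1+\sqrt2)$. ∎

### 4.3 Fast handover

Let $\mathcal H=L^2((0,\infty),e^{-t}dt)$. For a list $\Lambda$ whose real parts lie in $(0,\nu)$, define $T_\Lambda:\mathcal E(\Lambda)\to\mathcal H$ by

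$$(T_\Lambda f)(t)=(2\nu)^{-1/2}f\big(-t/(2\nu)\big).$$

Set $\omega_r(t)=I_0(2\sqrt{rt})$, and define an operator on $\mathcal H$ by

$$\mathcal L_\theta=\int_0^\theta\omega_r\otimes\omega_r\,dr.$$

Termwise integration and Vandermonde's identity give

$$\langle\omega_r,\omega_{r'}\rangle_{\mathcal H}=\sum_{k,l\ge0}\frac{(k+l)!}{k!^2\,l!^2}\,r^kr'^{\,l}=e^{r+r'}I_0(2\sqrt{rr'}).$$

Thus $\mathcal L_\theta=\Omega\Omega^*$ and $\mathcal K_\theta=\Omega^*\Omega$, where $\Omega g=\int_0^\theta g(r)\omega_r\,dr$. In particular, $\|\mathcal L_\theta\|=\|\mathcal K_\theta\|$.

**Lemma 12.** *Let $\Lambda=(a_k)$ depend on $\nu$, and put $\alpha_k=a_k/(2\nu)$. If*

$$\sum_k|\alpha_k|^2\to0,\qquad\sum_k2\operatorname{Re}\alpha_k\to\theta\in(0,\infty),$$

*then $T_\Lambda T_\Lambda^*\to\mathcal L_\theta$ in operator norm.*

**Proof.** Put $\Delta_k=2\operatorname{Re}\alpha_k$ and $r_k=\sum_{j<k}\Delta_j$. Eventually all $|\alpha_k|<1/8$, and inversion of (22) gives

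$$(T_\Lambda\varphi_k)(t)=\frac{\sqrt{\Delta_k}}{2\pi i}\oint_{|s|=1/4}\frac{e^{-st}}{s+\alpha_k}\prod_{j<k}\frac{s-\bar\alpha_j}{s+\alpha_j}\,ds.$$

On the contour, the product equals $\exp\big(-r_k/s+O(\sum_j|\alpha_j|^2)\big)$. Moreover,

$$\frac1{2\pi i}\oint_{|s|=1/4}e^{-st-r/s}\,\frac{ds}s=\omega_r(t).$$

Since $|e^{-st}|\le e^{t/4}$ there and $e^{t/4}\in\mathcal H$, we conclude that

$$T_\Lambda\varphi_k=\sqrt{\Delta_k}\,\big(\omega_{r_k}+o(1)\big)$$

in $\mathcal H$, uniformly in $k$. It follows that

$$T_\Lambda T_\Lambda^*=\sum_k\Delta_k\,\omega_{r_k}\otimes\omega_{r_k}+o(1).$$

The sum is a Riemann sum with vanishing mesh, and $r\mapsto\omega_r$ is continuous in $\mathcal H$. It therefore converges to $\mathcal L_\theta$. ∎

**Proof of (19).** Fix $\theta>0$ and take $\mu=(3\theta\nu)^{2/3}$. For large $\nu$, formula (21) applies.

Let $\Lambda_+$ consist of the numbers $\mu-j^2>0$ with $j$ odd, and let $\Lambda_-$ consist of those with $j$ even. When treating the whole truncation, append the $n$ eigenvalues of $A+\mu I$ to both lists. For every $y_0$, the functions $f_\pm=(f_1\pm f_2)/2$ then belong to $\mathcal E(\Lambda_\pm)$. With $T_\pm=T_{\Lambda_\pm}$, (21) becomes

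$$\phi^TY_i\phi=\|f_+\|^2+\|f_-\|^2+2(-1)^i\langle T_+f_+,T_-f_-\rangle_{\mathcal H}.\tag{24}$$

With or without the ODE eigenvalues,

$$\sum_{a\in\Lambda_\pm}\operatorname{Re}a=\tfrac13\mu^{3/2}+O(\mu),\qquad\sum_{a\in\Lambda_\pm}|a|^2=O(\mu^{5/2})=o(\nu^2).$$

Both lists thus satisfy Lemma 12. By polar decomposition and continuity of the operator square root,

$$\|T_-^*T_+\|=\big\|(T_-T_-^*)^{1/2}(T_+T_+^*)^{1/2}\big\|\longrightarrow\|\mathcal K_\theta\|.$$

If $\theta<\theta_*$, then $\|T_-^*T_+\|<1$ for large $\nu$. By (24), both Gramians of the whole truncation are positive definite. Lemma 4 gives $\mu_{\rm ms}\ge\mu$.

If $\theta>\theta_*$, use the heat part. Its exponents are real, and every pair of real functions $f_\pm\in\mathcal E(\Lambda_\pm)$ arises from some $\phi$. For large $\nu$, we can choose such functions with $\|f_\pm\|=1$ and $\langle T_+f_+,T_-f_-\rangle_{\mathcal H}>1$. Then (24) gives $\phi^TY_1\phi<0$, and Lemma 5 gives $\mu_{\rm ms}\le\mu$.

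Letting $\theta\to\theta_*$ from both sides proves (19), and completes the proof of Theorem 8. ∎

## 5 Conclusion

Two boundary actuators that each permit arbitrarily fast stabilization no longer do so when they alternate unpredictably. Under Assumption 1, arbitrary handover caps the rate at $\varepsilon\pi^2$, and an off-center ODE can make stabilization impossible. Under Poisson handover the best rate is finite, but it diverges for both rare and frequent handovers, according to (18) and (19).

These limits concern decay that is uniform over schedules or measured in mean square. They do not address almost sure convergence with uncontrolled overshoot.

Away from the midpoint, we have not found a closed form for the worst-case rate of a general ODE, nor for the mean-square rate at a fixed intensity. The converse in Lemma 5 relies on reflection symmetry, and an exact replacement for it remains to be found. Such a replacement would also be relevant to unequal handover intensities and spatially varying coefficients.

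## References

Arya, R., Chiu, C.-Y., and Ranade, G. (2021). Stabilizability of vector systems with uniform actuation unpredictability. arXiv:2105.04652.

Blanchini, F., Miani, S., and Savorgnan, C. (2007). Stability results for linear parameter varying and switching systems. *Automatica*, 43.

Chen, S., Vazquez, R., and Krstic, M. (2019a). Bilateral boundary control design for a cascaded diffusion-ODE system coupled at an arbitrary interior point. arXiv:1906.04919.

Chen, S., Vazquez, R., and Krstic, M. (2019b). Folding bilateral backstepping output-feedback control design for an unstable parabolic PDE. arXiv:1906.05434.

Chitour, Y. and Sigalotti, M. (2010). On the stabilization of persistently excited linear systems. *SIAM Journal on Control and Optimization*, 48.

Costa, O.L.V., Fragoso, M.D., and Todorov, M.G. (2013). *Continuous-Time Markov Jump Linear Systems*. Springer.

Elia, N. (2005). Remote stabilization over fading channels. *Systems & Control Letters*, 54.

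Fattorini, H.O. and Russell, D.L. (1971). Exact controllability theorems for linear parabolic equations in one space dimension. *Archive for Rational Mechanics and Analysis*, 43.

Ji, Y. and Chizeck, H.J. (1990). Controllability, stabilizability, and continuous-time Markovian jump linear quadratic control. *IEEE Transactions on Automatic Control*, 35.

Kerschbaum, S. and Deutscher, J. (2021). Bilateral backstepping control of coupled linear parabolic PDEs with spatially varying coefficients. arXiv:2104.04854.

Krstic, M. (2009). Compensating actuator and sensor dynamics governed by diffusion PDEs. *Systems & Control Letters*, 58.

Lawley, S.D., Mattingly, J.C., and Reed, M.C. (2015). Stochastic switching in infinite dimensions with applications to random parabolic PDE. *SIAM Journal on Mathematical Analysis*, 47. arXiv:1407.2264.

Lü, Q. and Zuazua, E. (2014). Robust null controllability for heat equations with unknown switching control mode. *Discrete and Continuous Dynamical Systems*, 34(10), 4183–4210.

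Natarajan, V. (2021). Compensating PDE actuator and sensor dynamics using Sylvester equation. *Automatica*, 123. arXiv:2010.00615.

Takenaka, S. (1925). On the orthogonal functions and a new formula of interpolation. *Japanese Journal of Mathematics*, 2.

Triggiani, R. (1975). On the stabilizability problem in Banach space. *Journal of Mathematical Analysis and Applications*, 52.

Vazquez, R. and Krstic, M. (2016). Bilateral boundary control of one-dimensional first- and second-order PDEs using infinite-dimensional backstepping. arXiv:1603.04913.

Zhou, Z., Ren, Z., and Xu, C. (2017). Stabilization of a general linear heat-ODE system coupling at an intermediate point. *International Journal of Robust and Nonlinear Control*, 27.

Zuazua, E. (2011). Switching control. *Journal of the European Mathematical Society*, 13, 85–117.
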